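# Maximum-Norm Fixed Points of Pseudocontractive Mappings: A Threshold in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a continuous pseudocontractive self-mapping of a closed convex set $K$ in a real Hilbert space, with $F(T)\neq\emptyset$, and let $\beta\in(0,1)$. The solutions of $y=\beta P_K[(1-t)y]+(1-\beta)Ty$ are known to converge to the minimum-norm fixed point as $t\to0^+$. We study $t\to0^-$, assuming that $F(T)$ is bounded and that closed bounded subsets of $K$ are compact. If $\dim F(T)\le3$ and the maximum-norm fixed point is unique, then there are solutions converging to it. This is false for a nonexpansive mapping of $\mathbb R^4$. In every finite-dimensional space it is true for almost every position of the origin. For nonexpansive mappings in finite dimensions and almost every position of the origin, we also show that the explicit iteration with reversed sign either tends to infinity or converges to a fixed point, and that the maximum-norm fixed point attracts it locally.

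## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection. A mapping $T:K\to K$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$, and *pseudocontractive* if
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in K.\tag{1.1}$$
Inequality (1.1) says that $A:=I-T$ is monotone. For continuous pseudocontractive $T$, the fixed point set $F=F(T)$ is closed and convex [1, Lemma 2.4]. If it is nonempty, its element of least norm is the only $p\in F$ with
$$\langle p,q-p\rangle\ge0,\qquad q\in F.\tag{1.2}$$

When $0\in K$, this element is the limit of the path $y=(1-t)Ty$, by results of Browder [2] and Morales and Jung [3]. Yang et al. [4] removed the condition $0\in K$ for nonexpansive mappings. Zegeye, Shahzad and Alghamdi extended their result as follows.

**Theorem ZSA** (see [1]). *Let $T:K\to K$ be continuous and pseudocontractive, with $F\neq\emptyset$, and let $\beta\in(0,1)$. For $t\in(0,1)$ the equation*
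$$y=\beta P_K[(1-t)y]+(1-\beta)Ty\tag{1.3}$$
*has a unique solution, which converges strongly to the minimum-norm fixed point as $t\to0^+$.*

For Lipschitz $T$ and suitable parameters, they obtained the same limit from the iteration
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n\bigl(x_n-P_K[(1-t_n)x_n]\bigr).\tag{1.4}$$

Two features of [1] suggest changing the sign of $t$. First, the right side of (1.3) maps $K$ into itself for every real $t$, which is not so for Browder's equation. Second, for $K=H$, Corollary 3.7 and Theorem 4.2 of [1] print the iteration as
$$x_{n+1}=x_n-\lambda_nAx_n+\lambda_n\theta_nt_nx_n.\tag{1.5}$$
This is (1.4) with $t_n$ replaced by $-t_n$. The sign is evidently a misprint, since (1.5) diverges when $A=0$ and $x_1\ne0$. But the printed scheme pushes the iterates away from the origin, and this raises a question.

*Does the path (1.3), continued to $t<0$, lead to the fixed point of maximum norm? And what does (1.5) converge to?*

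For $s>0$, let $S(s)$ be the set of solutions $y\in K$ of
$$y=\beta P_K[(1+s)y]+(1-\beta)Ty.\tag{1.6}$$
We say that $p$ is *reached* if there are $y_s\in S(s)$, for all sufficiently small $s>0$, with $y_s\to p$ as $s\to0^+$. Neither uniqueness nor continuity of $y_s$ is required. Reversing (1.2) gives the set of *critical fixed points*
$$C(F)=\{p\in F:\ \langle p,q-p\rangle\le0\text{ for all }q\in F\}.\tag{1.7}$$
It contains every local maximizer of the norm on $F$. Our positive results assume the following.

**(H)** $T:K\to K$ is continuous and pseudocontractive, $F$ is nonempty and bounded, and closed bounded subsets of $K$ are compact.

The last requirement holds if $\dim H<\infty$ or if $K$ is compact.

The purpose of this paper is to show that the answer depends on the affine dimension of $F$. Under (H), a unique maximum-norm fixed point is always reached if $\dim F\le3$ (Theorem 3.4). In every finite dimension $m\ge4$ there is a nonexpansive counterexample (Theorem 3.7). In finite-dimensional spaces, almost every translation of the origin restores the conclusion (Theorem 3.8). Theorem 3.10 treats the explicit iteration under a strictness condition that all nonexpansive mappings satisfy.

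Negative regularization has been studied for linear regression [5, 6]. Iterations that maximize a convex function over an explicitly given set appear in [7], and generic existence of farthest points goes back to Edelstein [8]. We know of no earlier treatment of (1.6) or of (1.5) for nonlinear mappings.

Several ideas are borrowed. That an isolated minimum has degree one is classical [9]; the difficulty in Theorems 3.4 and 3.7 is that the maximizer need not be isolated in $C(F)$. A threshold between dimensions three and four for critical values of distance functions was found by Ferry [10]. Our counterexample is in the spirit of the stable zeros of arbitrary index constructed by Bonatti and Villadelprat [11]. The analysis of the iteration uses the differential inclusion method of Benaïm, Hofbauer and Sorin [12].

## 2. Preliminaries

We write $d_F$ for the distance to $F$, and $N_F(p)=\{v:\langle v,q-p\rangle\le0\text{ for all }q\in F\}$ for the normal cone. Thus $p=P_Fz$ if and only if $p\in F$ and $z-p\in N_F(p)$.

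We use the Leray–Schauder degree, with its homotopy, product and reduction properties [13]. The last says that if a compact mapping $G$ takes values in a finite-dimensional affine subspace $L$, then the degree of $I-G$ on $U$ equals that of its restriction to $U\cap L$.

**Lemma 2.1** (see [14]). *Let $B:K\to H$ be continuous and monotone. For each $z\in H$ there is exactly one $w\in K$ such that $\langle w+Bw-z,k-w\rangle\ge0$ for all $k\in K$. The mapping $z\mapsto w$ is nonexpansive.*

**Lemma 2.2** (see [9]). *Let $\Phi\in C^1(H)$, and let $I-\nabla\Phi$ be compact. If $p$ is a local minimizer and an isolated critical point of $\Phi$, then $\nabla\Phi$ has degree one on small balls centered at $p$.*

**Lemma 2.3** (see [15]). *If a function on an open subset of $\mathbb R^2$ has a Lipschitz gradient, then its critical values form a Lebesgue null set.*

**Lemma 2.4** (see [16, Chapter III]). *Let $F$ be nonempty, compact and convex. For $q\in F$ there is a unique locally Lipschitz curve $\zeta=\zeta_q:[0,\infty)\to F$ with $\zeta(0)=q$ and $\zeta-\dot\zeta\in N_F(\zeta)$ almost everywhere. Moreover, $\|\zeta_q(t)-\zeta_{q'}(t)\|\le e^t\|q-q'\|$.*

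Testing the normal cone inequality with $\zeta(t\pm h)$ gives $\langle\zeta-\dot\zeta,\dot\zeta\rangle=0$. Hence, almost everywhere,
$$\|\dot\zeta\|\le\|\zeta\|,\qquad\|\zeta-\dot\zeta\|\le\|\zeta\|,\qquad\frac{d}{dt}\|\zeta\|^2=2\|\dot\zeta\|^2.\tag{2.1}$$
In particular $\|\zeta_q\|$ is nondecreasing, and $\|\zeta_q(1)\|=\|q\|$ implies $q\in C(F)$.

## 3. Main Results

Fix $\beta\in(0,1)$ and put $\theta=\beta/(1-\beta)$. For $s>0$ define
$$B_sx=\frac1s\bigl((1+s)x-P_K[(1+s)x]\bigr).$$
This mapping is continuous and monotone, because $I-P_K$ is.

**Lemma 3.1.** *For $x,p\in K$,*
$$\|x-B_sx\|\le\|x\|,\qquad\langle B_sx,x-p\rangle\ge-\frac s4\|x\|^2.\tag{3.1}$$

*Proof.* The point $k=P_K[(1+s)x]$ equals $x+s(x-B_sx)$, and $\|k-x\|\le s\|x\|$ because $P_Kx=x$. Since $B_sx\in N_K(k)$, we have $\langle B_sx,k-p\rangle\ge0$. Thus
$$\langle B_sx,x-p\rangle\ge-s\langle B_sx,x-B_sx\rangle\ge-\frac s4\|x\|^2.\qquad\square$$

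Assume (H), and set
$$Gx=P_F(2x),\qquad\Phi(x)=\tfrac14d_F(2x)^2-\tfrac12\|x\|^2.$$
Then $G$ is compact, its fixed point set is $C(F)$, and
$$\nabla\Phi=I-G,\qquad\Phi(x)=\tfrac12\|x-Gx\|^2-\tfrac14\|Gx\|^2.\tag{3.2}$$
By (3.2) and continuity of $G$, a local maximizer of the norm on $F$ is a local minimizer of $\Phi$, and strictness is preserved.

Call $p$ *essential* if every neighborhood of $p$ contains a bounded open set on which the degree of $I-G$ is defined and nonzero.

**Proposition 3.2.** *Assume* (H). *If $y_j\in S(s_j)$, $s_j\to0$ and $y_j\to y$, then $y\in C(F)$. Every essential point is reached.*

*Proof.* By Lemma 2.1, there is a nonexpansive $J_s:H\to K$ such that $w=J_sz$ is characterized by
$$\Bigl\langle w+\frac1{\theta s}Aw+B_sw-z,\;k-w\Bigr\rangle\ge0,\qquad k\in K.\tag{3.3}$$
For $w\in K$ put $v=\beta P_K[(1+s)w]+(1-\beta)Tw\in K$. Then
$$w-B_sw-\frac1{\theta s}Aw=\frac{1}{\beta s}(v-w).$$
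Hence $w=J_s(2w)$ if and only if $v-w\in N_K(w)$, which means $v=w$. So $S(s)$ is the fixed point set of the compact mapping $x\mapsto J_s(2x)$.

We claim that $J_s\to P_F$ uniformly on bounded sets. Let $z$ range over a bounded set, and let $s\le1$. Taking $k=p\in F$ in (3.3), and using (3.1) and monotonicity of $A$, gives
$$\langle w-z,w-p\rangle\le\frac s4\|w\|^2.\tag{3.4}$$
Thus $w$ stays bounded. Taking $k=Tw$ gives
$$\|Aw\|\le\theta s(\|w-z\|+2\|w\|).$$
By compactness and continuity of $A$, it follows that $d_F(w)\to0$ uniformly. Finally, (3.4) with $p=P_Fz$ yields
$$\|w-p\|^2\le\frac s4\|w\|^2+\langle z-p,w-p\rangle\le\frac s4\|w\|^2+\|z-p\|\,d_F(w).$$
This proves the claim.

The first assertion follows by passing to the limit in $y_j=J_{s_j}(2y_j)$. If $I-G$ has nonzero degree on $U$, then so does $I-J_s(2\,\cdot)$ for all small $s$, and therefore $S(s)\cap U\neq\emptyset$. This gives the second assertion. $\square$

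The next lemma reduces a three-dimensional problem to a planar one.

**Lemma 3.3.** *Assume* (H) *and $\dim F\le3$. Then*

(i) *the set $\{\|p\|:p\in C(F)\}$ has Lebesgue measure zero;*

(ii) *every strict local maximizer of the norm on $F$ is essential.*

*Proof.* Enlarging $H$ if necessary, choose a three-dimensional affine subspace $L\supset F$, and let $o=P_L0$. For $x\in L$ we have $Gx=P_F(2x-o)$ and $\|x\|^2=\|o\|^2+\|x-o\|^2$. By the reduction property, we may work in $L$ with $o$ as the origin. So let $H=\mathbb R^3$.

Let $p\in C(F)\setminus\{0\}$ and $e=p/\|p\|$. Use coordinates $x=p+\xi+\tau e$, where $\xi\perp e$. The unit vector
$$n(x)=\frac{2x-Gx}{\|2x-Gx\|}\in N_F(Gx)$$
is continuous near $p$, and $n(p)=e$. Choose $r_0>0$ such that $\|n(x)-e\|\le1/4$ on the cylinder $Z=\{\|\xi\|\le r_0,\ |\tau|\le r_0\}$.

For $x,x'\in Z$ we have $\langle Gx'-Gx,n(x)\rangle\le0$, and likewise with $x$ and $x'$ exchanged. Consequently,
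$$|\langle Gx-Gx',e\rangle|\le\tfrac14\|Gx-Gx'\|\le\tfrac12\|x-x'\|.\tag{3.5}$$
Thus $\tau\mapsto\langle Gx-p,e\rangle$ is a contraction of $[-r_0,r_0]$ for each fixed $\xi$. By (3.5), its fixed point $f(\xi)$ is $1$-Lipschitz in $\xi$, and $f(0)=0$. Also $\partial_\tau\Phi=\tau-\langle Gx-p,e\rangle$ has the sign of $\tau-f(\xi)$.

Put $\varphi(\xi)=\Phi(\xi,f(\xi))$. Since $\partial_\tau\Phi$ vanishes on the graph of $f$,
$$\nabla\varphi(\xi)=\nabla_\xi\Phi(\xi,f(\xi)),$$
and this gradient is Lipschitz. If $q\in C(F)$ is interior to $Z$, then $\Phi(q)=-\|q\|^2/4$ is a critical value of $\varphi$. The interiors of countably many such cylinders cover $C(F)\setminus\{0\}$, so Lemma 2.3 proves (i).

Now let $p$ be a strict local maximizer. If $p=0$, then $F=\{0\}$ by convexity, and (ii) is clear. Otherwise $\varphi$ has a strict local minimum at $0$. For any small $r\in(0,r_0)$, Lemma 2.3 provides a regular value $c$ with
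$$\varphi(0)<c<\min_{\|\xi\|=r}\varphi(\xi).$$
The set $\{\xi:\|\xi\|\le r,\ \varphi(\xi)=c\}$ is a nonempty compact $C^1$ one-dimensional manifold inside the open disc. Take one of its components. It is a Jordan curve, bounding a domain $D$ in the disc. Along this curve $\nabla\varphi$ is a nonvanishing normal field. By the theorem of turning tangents,
$$\deg(\nabla\varphi,D,0)=1.$$

On $U=D\times(-r,r)$ consider, for $0\le\mu\le1$, the homotopy
$$\Bigl(\nabla_\xi\Phi\bigl(\xi,(1-\mu)\tau+\mu f(\xi)\bigr),\ (1-\mu)\partial_\tau\Phi(\xi,\tau)+\mu(\tau-f(\xi))\Bigr).$$
Its zeros satisfy $\tau=f(\xi)$ and $\nabla\varphi(\xi)=0$. Since $|f|<r$ on $\overline D$, none lies on $\partial U$. The further homotopy $(\nabla\varphi(\xi),\tau-\mu f(\xi))$ also has no zero on $\partial U$. The product formula now gives $\deg(\nabla\Phi,U,0)=1$. As $r$ is arbitrarily small, (ii) follows. $\square$

**Theorem 3.4.** *Assume* (H), *and let $p$ be a local maximizer of the norm on $F$. Then $p$ is reached in each of the following cases:*

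(a) *$\dim F\le3$ and $p$ is a strict local maximizer;*

(b) *$p$ is an isolated point of $C(F)$.*

*In particular, if $\dim F\le3$ and $T$ has a unique maximum-norm fixed point, then (1.3) has solutions for all small $t<0$ that converge to this point as $t\to0^-$.*

*Proof.* The point $p$ is essential, by Lemma 3.3 in case (a), and by Lemma 2.2 and (3.2) in case (b). Apply Proposition 3.2. $\square$

To show that the bound three is sharp, we need two constructions. The first adds a tangential term to a projection without destroying nonexpansiveness.

**Lemma 3.5.** *Let $F\subset\mathbb R^m$ be a convex body such that*
$$\langle p-p',\nu\rangle\ge\tfrac14\|p-p'\|^2\tag{3.6}$$
*whenever $p,p'\in F$ and $\nu\in N_F(p)$ is a unit vector. Let $W$ be a smooth tangent field on the unit sphere. Define $E(r\nu)=\min\{r,1\}^2W(\nu)$ for $r\ge0$ and $\|\nu\|=1$. For some $\kappa>0$, the mapping*
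$$Tx=P_Fx-\kappa E(x-P_Fx)\tag{3.7}$$
*is nonexpansive and has fixed point set $F$.*

*Proof.* Let $q=x-P_Fx$ and $q'=x'-P_Fx'$. Put
$$a=\|P_Fx-P_Fx'\|,\qquad b=\|q-q'\|,\qquad\delta=\min\{1,\max\{\|q\|,\|q'\|\}\}.$$
By (3.6), $\langle P_Fx-P_Fx',q-q'\rangle\ge\frac14(\|q\|+\|q'\|)a^2$. Hence
$$\|x-x'\|^2\ge(1+\delta/2)a^2+b^2.$$

The mapping $E$ is Lipschitz, and $\|DE(v)\|\le c\min\{\|v\|,1\}$ almost everywhere for some $c>0$. Therefore $\|E(q)-E(q')\|\le c\delta b$. With $\kappa=1/(2c)$,
$$\|Tx-Tx'\|^2\le(a+\delta b/2)^2\le(1+\delta/2)a^2+(\delta/2+\delta^2/4)b^2\le\|x-x'\|^2.$$
Finally, $x-Tx=q+\kappa E(q)$ with $E(q)\perp q$, so $Tx=x$ exactly when $q=0$. $\square$

The second construction replaces the Jordan curves of Lemma 3.3 by nested tori.

**Lemma 3.6.** *On $S^3$ there exist a smooth function $\psi\ge0$ with a unique maximizer and a smooth tangent field $W$ such that*
$$W(\nu)\notin\mathbb R\,\nabla\psi(\nu)\qquad\text{for every }\nu\in S^3.\tag{3.8}$$

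*Proof.* It suffices to find a smooth $1$-form $\omega$ that is nowhere a multiple of $d\psi$, and to take its dual field as $W$.

Start with the nowhere vanishing form $\omega_0$ dual to $\nu\mapsto i\nu$ on $S^3\subset\mathbb C^2$. Choose coordinates $\xi=(\xi_1,\xi_2,\xi_3)$ centered at some point, with $\omega_0(\partial/\partial\xi_3)>0$ near that point. Interpolating between $\omega_0$ and $d\xi_3$ by a cutoff, and then rescaling, we may assume that $\omega_0$ vanishes nowhere and equals $d\xi_3$ on $\{\|\xi\|\le6\}$.

Let $\Gamma$ be the circle in the plane $\xi_3=0$ with center $(2,0,0)$ and radius $2$. It passes through $0$. Let $\varrho$ be the Euclidean distance to $\Gamma$ in these coordinates, and let $\vartheta$ be the angle about the axis of $\Gamma$. Choose smooth functions $b,\chi:[0,\infty)\to[0,1]$ such that

- $b=1$ on $[0,1/2]$ and $b=0$ on $[1,\infty)$;
- $\chi=1$ on $[1/2,1]$ and $\chi=0$ outside $[1/4,3/2]$.

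Put $\varrho_k(\xi)=\varrho(25^k\xi)$ and $\vartheta_k(\xi)=\vartheta(25^k\xi)$, and define
$$\psi=\sum_{k\ge0}e^{-k^2}b(\varrho_k),\qquad\omega=\omega_0+\sum_{k\ge0}e^{-k^2}\chi(\varrho_k)\,d\vartheta_k.$$
Each summand is smooth and extends by zero to $S^3$, and both series converge with all derivatives. All the functions $b(\varrho_k)$ equal one at $\xi=0$. At any other point, all but finitely many vanish. So $\xi=0$ is the unique maximizer of $\psi$.

The shell $\{1/4\le\varrho_k\le3/2\}$ lies in $\{1/4\le25^k\|\xi\|\le11/2\}$. Hence these shells are pairwise disjoint. Since $d\vartheta_k(\partial/\partial\xi_3)=0$, we have $\omega(\partial/\partial\xi_3)=1$ on $\{\|\xi\|\le6\}$. Thus $\omega$ vanishes nowhere, which settles the points where $d\psi=0$.

If $d\psi\neq0$ at a point, then $1/2\le\varrho_k\le1$ there for exactly one $k$. Let $Y=\partial/\partial\vartheta_k$ be the rotation field about the $k$th axis. At that point,
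$$d\psi(Y)=0,\qquad\omega(Y)=e^{-k^2}\neq0.$$
So $\omega$ is not a multiple of $d\psi$. $\square$

**Theorem 3.7.** *There is a nonexpansive mapping $T$ of $K=\mathbb R^4$ into itself with the following properties. Its fixed point set is a convex body with a unique point of maximum norm, and this point is nonzero. Yet $S(s)=\{0\}$ for every $s>0$ and every $\beta\in(0,1)$.*

*Consequently, Theorem 3.4(a) fails for fixed point sets of every finite dimension $m\ge4$.*

*Proof.* Take $\psi$ and $W$ from Lemma 3.6. For small $\eta>0$, the homogeneous extensions of $h=1+\eta\psi$ and $2-h=1-\eta\psi$ are convex. They are the support functions of strictly convex bodies $F$ and $F'$. The point of $F$ with outer unit normal $\nu$ is
$$p(\nu)=h(\nu)\nu+\nabla h(\nu),$$
where $\nabla$ is the spherical gradient. The corresponding point of $F'$ is $2\nu-p(\nu)$.

The sum $F+F'$ is the ball of radius $2$ about $0$. Hence $\|p'+2\nu-p(\nu)\|\le2$ for $p'\in F$, which is (3.6). Also $0\in F$ and $\max_F\|\cdot\|=\max h$. Since $h$ has a unique maximizer, $F$ has a unique point $p^*$ of maximum norm, and $p^*\ne0$.

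Define $T$ by (3.7). Since $K=\mathbb R^4$, equation (1.6) reads $Ay=\theta sy$. Its only solution in $F$ is $0$. A point outside $F$ has the form $y=p(\nu)+r\nu$ with $r>0$, and then
$$Ay=r\nu+\kappa\min\{r,1\}^2W(\nu).$$
The component of $Ay=\theta sy$ orthogonal to $\nu$ is
$$\kappa\min\{r,1\}^2W(\nu)=\theta s\eta\,\nabla\psi(\nu).$$
This contradicts (3.8), so $S(s)=\{0\}$.

For $m>4$, take the product of $T$ with the projection onto a ball of $\mathbb R^{m-4}$ not centered at $0$. The maximum-norm fixed point is unique and has first component $p^*$. Every solution of (1.6) has first component $0$. $\square$

The position of the origin in this example is exceptional. Moving the origin to $u$ replaces $T$ by
$$T_ux=T(x+u)-u,\qquad x\in K-u,$$
whose fixed point set is $F-u$.

**Theorem 3.8.** *Assume* (H) *and $\dim H<\infty$. For Lebesgue almost every $u\in H$, the mapping $T_u$ has a unique maximum-norm fixed point and only finitely many critical fixed points, and all of these are reached.*

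*Proof.* The convex function $u\mapsto\max_{q\in F}\|q-u\|^2$ is differentiable almost everywhere. Distinct maximizers give distinct subgradients, so the maximizer is almost always unique.

Let $R=2P_F-I$, which is Lipschitz. By Rademacher's theorem and the area formula, almost every $u$ has the following property: at each point of $R^{-1}(u)$, the mapping $R$ is differentiable and its derivative is invertible. For such $u$, the identity
$$x-P_{F-u}(2x)=\tfrac12\bigl(u-R(2x+u)\bigr)$$
shows that the left side has an invertible derivative at each of its zeros. Every zero is therefore isolated and has local degree $\pm1$. The zeros form the compact set $C(F-u)$, so they are finite in number. Proposition 3.2 completes the proof. $\square$

**Example 3.9.** Compactness cannot be omitted from Theorems 3.4 and 3.8. Let $K=H$ be the Hardy space of power series with real square-summable coefficients, and let $(Tx)(z)=zx(z)$. Then $T_u$ is an isometry whose only fixed point is $-u$. For $T_u$, equation (1.6) becomes
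$$(1-z)\bigl(y(z)+u(z)\bigr)=\theta s\,y(z).$$
If $0<\theta s<1$, evaluation at $z=1-\theta s$ gives $u(1-\theta s)=0$. Hence, for every $u\neq0$, there is no solution for all but countably many small $s$.

We turn to the explicit scheme
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n\bigl(x_n-P_K[(1+s_n)x_n]\bigr),\qquad x_1\in K,\tag{3.9}$$
which is (1.5) when $K=H$ and $s_n=t_n$. From now on, $\lambda_n,\theta_n,s_n\in(0,1]$ satisfy
$$\theta_n,s_n\to0,\qquad\lambda_n(1+\theta_n)\le1,\qquad\sum_n\lambda_n\theta_ns_n=\infty,\qquad\frac{\lambda_n}{\theta_ns_n}\to0.\tag{3.10}$$
These are conditions (i) and (ii) of [1], and they keep the iterates in $K$. We also assume a strictness condition.

**(S)** For each $x\in K\setminus F$ there is $p\in F$ with $\langle Ax,x-p\rangle>0$.

Nonexpansive mappings satisfy (S), since $\langle Ax,x-p\rangle\ge\|Ax\|^2/2$. The condition also holds if $F$ has nonempty interior, or if $K=H$ and $A$ is the gradient of a convex function.

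**Theorem 3.10.** *Assume* (H), (S) *and (3.10). Let $\{x_n\}$ satisfy (3.9), and suppose that $\|x_n\|$ does not tend to infinity, as is automatic for bounded $K$. Then the following hold.*

(i) *$d_F(x_n)\to0$.*

(ii) *If $\{\|p\|:p\in C(F)\}$ has empty interior, in particular if $\dim F\le3$, then $\|x_n\|$ converges and every cluster point of $\{x_n\}$ lies in $C(F)$.*

(iii) *If $C(F)$ is finite, then $\{x_n\}$ converges strongly to a point of $C(F)$.*

(iv) *If $C(F)$ is finite and the maximum-norm fixed point $p^*$ is unique, then $p^*$ is locally attracting. That is, there are a neighborhood $U$ of $p^*$ in $K$ and an index $n_0$ such that every sequence (3.9) with $x_n\in U$ for some $n\ge n_0$ converges to $p^*$.*

*Proof.* Put $\alpha_n=\lambda_n\theta_ns_n$. Then $\lambda_n\to0$, $\alpha_n=o(\lambda_n)$, $\lambda_n^2=o(\alpha_n)$, and
$$x_{n+1}=x_n-\lambda_nAx_n+\alpha_n(x_n-B_{s_n}x_n).$$
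When $x_n$ belongs to a fixed bounded subset of $K$, Lemma 3.1 gives $\|x_{n+1}-x_n\|=O(\lambda_n)$ and, for all $p\in F$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda_n\langle Ax_n,x_n-p\rangle+2\alpha_n\langle x_n,x_n-p\rangle+o(\alpha_n).\tag{3.11}$$
The error terms are uniform in $p$ and over the bounded set.

*Step 1: neighborhoods of $F$ trap the iterates.* Let $\{q_i\}$ be a dense sequence in $F$ and put $p_0=\sum_{i\ge1}2^{-i}q_i\in F$. Monotonicity and (S) give $\langle Ax,x-p_0\rangle>0$ on $K\setminus F$. For $\eta>0$ set
$$V(x)=d_F(x)^2+\eta\|x-p_0\|^2,\qquad a=\eta\bigl(1+(\operatorname{diam}F)^2\bigr).$$
Then $V<a$ on $F$. Fix $b\ge2a$. Applying (3.11) with $p=P_Fx_n$ and with $p=p_0$ gives, whenever $V(x_n)\le b$,
$$V(x_{n+1})\le V(x_n)-2\eta\lambda_n\langle Ax_n,x_n-p_0\rangle+O(\alpha_n).$$
The inner product has a positive lower bound on the compact set $\{x\in K:a\le V(x)\le b\}$. So there is $\gamma>0$ such that, for all large $n$,
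$$a\le V(x_n)\le b\ \Longrightarrow\ V(x_{n+1})\le V(x_n)-\gamma\lambda_n,$$
$$V(x_n)<a\ \Longrightarrow\ V(x_{n+1})<2a.$$

Thus $U_\eta=\{x\in K:V(x)<2a\}$ is a neighborhood of $F$ in $K$ that no sequence (3.9) can leave after some index depending only on $\eta$. If $\|x_n\|$ does not tend to infinity, then for some $b$ we have $V(x_n)\le b$ infinitely often. Since $\sum\lambda_n=\infty$, the sequence then enters $U_\eta$ and stays there. Finally, $\sup_{U_\eta}d_F\to0$ as $\eta\to0$, which proves (i).

*Step 2: the iterates follow the curves of Lemma 2.4.* Put $\tau_n=\sum_{k<n}\alpha_k$. We claim that for each $\sigma>0$ there are $\delta\in(0,\sigma]$ and $n_1$ with the following property. If $n\ge n_1$, $d_F(x_k)\le\delta$ for all $k\ge n$, and $q=P_Fx_n$, then
$$\|x_m-\zeta_q(\tau_m-\tau_n)\|\le\sigma\qquad\text{whenever }0\le\tau_m-\tau_n\le2.\tag{3.12}$$

We may take $\delta\le1$. Write $\zeta=\zeta_q$, $p_k=\zeta(\tau_k-\tau_n)$, $e_k=\|x_k-p_k\|^2$ and $M=\max_F\|\cdot\|$. The inclusion $\zeta-\dot\zeta\in N_F(\zeta)$ and (2.1) give, for every $x\in H$,
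$$\frac d{dt}\|x-\zeta\|^2\le2M\,d_F(x)-2\langle\zeta,x-\zeta\rangle.$$
Take $x=x_{k+1}$ and integrate over the $k$th time interval. Since $\zeta$ is $M$-Lipschitz,
$$e_{k+1}\le\|x_{k+1}-p_k\|^2-2\alpha_k\langle p_k,x_k-p_k\rangle+\alpha_k\bigl(2M\delta+O(\lambda_k)\bigr).$$
Combining this with (3.11) at $p=p_k$, we obtain
$$e_{k+1}\le(1+2\alpha_k)e_k+\alpha_k\bigl(2M\delta+o(1)\bigr).$$
As $e_n\le\delta^2$, the discrete Gronwall inequality proves (3.12).

*Step 3: the norm cannot fall through a noncritical level.* Suppose that $c>0$ is not the norm of any point of $C(F)$. There is $\sigma_0>0$ such that
$$q\in F,\quad\|q\|\ge c-\sigma_0\quad\Longrightarrow\quad\|\zeta_q(1)\|\ge c+\sigma_0.\tag{3.13}$$
Otherwise compactness would give $q\in F$ with $\|q\|\ge c\ge\|\zeta_q(1)\|$. By (2.1), this $q$ would be a critical fixed point of norm $c$.

Let $0<\sigma\le\sigma_0$. Suppose that the hypotheses of Step 2 hold at an index $n$ with $\|x_n\|\ge c$. Let $m$ be the first index with $\tau_m-\tau_n\ge1$. By (3.12), (3.13) and monotonicity of $\|\zeta_q\|$, we have $\|x_m\|\ge c$, and $\|x_k\|\ge c-2\sigma$ for $n\le k\le m$. Repeating the argument from $m$ gives
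$$\|x_k\|\ge c-2\sigma\qquad\text{for all }k\ge n.\tag{3.14}$$

*Step 4: conclusion.* By (i) and (3.14), a noncritical level $c$ cannot satisfy $\liminf\|x_n\|<c<\limsup\|x_n\|$. Under the hypothesis of (ii), $\|x_n\|$ therefore converges. If $q$ is a cluster point, then (3.12) and Lemma 2.4 show that $\zeta_q(1)$ is also one. The two points have the same norm, so $q\in C(F)$. Together with Lemma 3.3(i), this proves (ii).

The sequence is relatively compact and $x_{n+1}-x_n\to0$, so its cluster set is connected. This gives (iii).

For (iv), if $C(F)=\{p^*\}$, take $U=U_\eta$ for any $\eta$. Otherwise choose $c<\|p^*\|$ and $\sigma\le\sigma_0$ such that $c-2\sigma$ exceeds the norms of all other critical fixed points. Take $\eta$ so small that $d_F\le\delta$ on $U_\eta$, with $\delta$ as in Step 2, and put $U=U_\eta\cap\{\|x\|>c\}$. By Step 1, a sequence that visits $U$ at a sufficiently late index remains in $U_\eta$. It converges by (iii), and (3.14) leaves only $p^*$ as a possible limit. $\square$

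Theorems 3.8 and 3.10, applied to $(I-A)_u$, give the following description of (1.5).

**Corollary 3.11.** *Let $\dim H<\infty$, and let $A:H\to H$ be continuous and monotone, with a nonempty bounded zero set $F$. Assume* (S) *and (3.10). For almost every $u\in H$, each sequence*
$$x_{n+1}=x_n-\lambda_nAx_n+\lambda_n\theta_ns_n(x_n-u)$$
*either tends to infinity in norm or converges to a zero $p$ with $\langle p-u,q-p\rangle\le0$ for all $q\in F$. The zero farthest from $u$ is unique and locally attracting.*

**Example 3.12.** The words "almost every" cannot be removed, even in the plane. Let $K=H=\mathbb C$, let $F$ be the unit disc, and define $T$ by (3.7) with $W(\nu)=i\nu$. Take $\lambda_n=n^{-1/3}/2$, $\theta_n=s_n=n^{-1/8}$ and $x_1=2$. Put $\varepsilon_n=n^{-1/4}$ and $r_n=|x_n|$. As long as $r_n>1$,
$$x_{n+1}=\frac{x_n}{r_n}\Bigl(r_n-\lambda_n(r_n-1)+\lambda_n\varepsilon_nr_n-i\kappa\lambda_n\min\{r_n-1,1\}^2\Bigr).$$
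Induction gives $r_n-1\ge\varepsilon_n$. The sequence is bounded because $T$ is bounded and $\varepsilon_n\to0$. So $r_n\to1$ by Theorem 3.10(i).

At each step, the argument of $x_n$ decreases by an amount that tends to zero and is at least a constant multiple of $\lambda_n\varepsilon_n^2$. Since $\sum\lambda_n\varepsilon_n^2=\infty$, every point of the unit circle is a cluster point.

For this mapping $S(s)=\{0\}$, as in Theorem 3.7. Hence strictness of the maximizer cannot be removed from Theorem 3.4(a) either.

## 4. Applications

Consider the constrained linear inverse problem discussed in [1, Section 4]. Let $K\subset\mathbb R^d$ be a polytope, let $Q\neq0$ be a matrix, and put
$$\Omega=\operatorname*{argmin}_{x\in K}\|Qx-b\|^2.$$
For $0<\gamma\le2/\|Q\|^2$, the mapping
$$Tx=P_K\bigl(x-\gamma Q^*(Qx-b)\bigr)\tag{4.1}$$
is nonexpansive and $F(T)=\Omega$. Here no translation of the origin is needed.

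**Theorem 4.1.** *Let $T$ be given by (4.1), and assume (3.10). Every sequence (3.9) converges to a point of $C(\Omega)$, and every local maximizer of the norm on $\Omega$ is reached by (1.6). If the least-squares solution of maximum norm is unique, then it is locally attracting for (3.9).*

*Proof.* The set $\Omega=\{x\in K:Qx=P_{Q(K)}b\}$ is a polytope. Each $p\in C(\Omega)$ lies in the relative interior of a face. By (1.7), $p$ is orthogonal to the directions of that face, so it is the projection of $0$ onto the affine hull of the face. Hence $C(\Omega)$ is finite. Apply Theorems 3.4(b) and 3.10. $\square$

**Remark 4.2.** Theorems 3.4, 3.7 and 3.8 are the counterparts for $t<0$ of [1, Theorem 3.1], and Theorem 3.10 is the counterpart of [1, Theorem 3.6].

The attraction in Theorem 3.10(iv) is only local. For $T=P_{[-1,2]}$ on $\mathbb R$, every negative starting point leads to $-1$. Condition (S) cannot be omitted from that assertion. If $A$ is the rotation of the plane through a right angle, then $F=\{0\}$, and (1.5) tends to infinity from every nonzero point. We have not determined whether the dimension bound in Theorem 3.10(ii) is sharp.

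## References

[1] H. Zegeye, N. Shahzad, and M. A. Alghamdi, "Minimum-norm fixed point of pseudocontractive mappings," *Abstract and Applied Analysis*, vol. 2012, Article ID 926017, 2012.

[2] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive non-linear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[3] C. H. Morales and J. S. Jung, "Convergence of paths for pseudocontractive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 128, pp. 3411–3419, 2000.

[4] X. Yang, Y.-C. Liou, and Y. Yao, "Finding minimum norm fixed point of nonexpansive mappings and applications," *Mathematical Problems in Engineering*, vol. 2011, Article ID 106450, 2011.

[5] D. Kobak, J. Lomond, and B. Sanchez, "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *Journal of Machine Learning Research*, vol. 21, 2020.

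[6] P. Zhao, "Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent," arXiv:2607.22474, 2026.

[7] M. Journée, Yu. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *Journal of Machine Learning Research*, vol. 11, pp. 517–553, 2010.

[8] M. Edelstein, "Farthest points of sets in uniformly convex Banach spaces," *Israel Journal of Mathematics*, vol. 4, pp. 171–176, 1966.

[9] H. Amann, "A note on degree theory for gradient mappings," *Proceedings of the American Mathematical Society*, vol. 85, pp. 591–595, 1982.

[10] S. Ferry, "When ε-boundaries are manifolds," *Fundamenta Mathematicae*, vol. 90, pp. 199–210, 1976.

[11] C. Bonatti and J. Villadelprat, "The index of stable critical points," *Topology and its Applications*, vol. 126, pp. 263–271, 2002.

[12] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

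[13] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[14] F. E. Browder, "Nonlinear monotone operators and convex sets in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 71, pp. 780–785, 1965.

[15] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proceedings of the American Mathematical Society*, vol. 117, pp. 279–283, 1993.

[16] H. Brezis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.
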